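# Limits of First-order Methods for Certifying Optimal k-Sparse Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order branch-and-bound solvers for cardinality-constrained regression prove optimality through products with the design matrix and its transpose. We determine the worst-case number of products that such a proof needs, up to a logarithmic factor in the exponent. Consider least squares with $\|X\|_2,\|y\|_2\le1$, ridge coefficient $\lambda_2$, box size $M$, and a fixed additive tolerance of at most $0.8$. Let $\kappa=\min\{1/\lambda_2,kM^2\}$ be large and let $k\ge\sqrt\kappa$. One perspective relaxation can be solved with $O(\sqrt\kappa)$ products. We construct a high-dimensional instance on which every error-free certificate needs $k^{\Omega(\sqrt\kappa/\log\kappa)}$ products, even if the queries are chosen with full knowledge of the data. Conversely, with unlimited computation between products, $k^{O(\sqrt\kappa)}$ products suffice in every dimension. Both bounds extend to solutions with more than $k$ nonzeros, and the lower bound extends to logistic regression.

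## 1 Introduction

A sparse model is most useful when it comes with a proof that no other model of the same size fits much better. In this paper, we study the cost of such a proof for

$$
P_X^\star=\min_{\beta\in\mathbb R^p}\Big\{P_X(\beta):=\|X\beta-y\|_2^2+\lambda_2\|\beta\|_2^2\ :\ \|\beta\|_\infty\le M,\ \|\beta\|_0\le k\Big\},\tag{1}
$$

where $X\in\mathbb R^{n\times p}$ and $\lambda_2,M>0$. We scale the data so that $\|X\|_2\le1$ and $\|y\|_2\le1$, and we put

$$
\kappa=\min\{1/\lambda_2,\ kM^2\}.
$$

When the box is wide, $1+\kappa$ is the usual bound on the condition number of the objective.

Liu, Shafiee and Lodi (2025) solve (1), and its analogues for other generalized linear models (GLMs), by branch-and-bound (BnB). At each node they apply restarted FISTA to the perspective relaxation and extract a safe dual bound. These steps touch $X$ only through matrix–vector products, which is why they run well on GPUs. One relaxation is cheap: plain FISTA reaches error $\varepsilon$ with $O(\sqrt{\kappa/\varepsilon})$ products (Beck and Teboulle, 2009).

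All nodes share the same matrix. One might therefore hope that warm starts, recycled Krylov spaces or shared dual vectors bring the total for a whole tree down to a polynomial in $k$, $\kappa$ and $\log p$. NP-hardness does not rule this out, since it says nothing about the number of products. Neither does a large tree, since $p$ products reveal $X$ whatever the size of the tree.

We show that no such polynomial bound exists. The quantity $\sqrt\kappa$, which counts iterations at one node, becomes an exponent for the complete proof. All proofs are in Appendix A.

### 1.1 Contributions

The following statements concern a fixed tolerance $\varepsilon\le0.8$, sufficiently large $k$ and $\kappa$, and the worst case over $n$ and $p$.

- **Lower bound.** For $k\ge\sqrt\kappa$, we give an explicit instance on which every certificate has $k^{\Omega(\sqrt\kappa/\log\kappa)}$ products. The bound is unconditional and holds even if all column norms are supplied for free.
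- **Upper bound.** In the same range, a deterministic algorithm needs only $k^{O(\sqrt\kappa)}$ products, although it enumerates supports between products. For $k\le\kappa^{1/3}$, the two bounds match at $\kappa^{\Theta(k)}$.
- **Trade-off with sparsity.** Suppose the returned model may have $qk$ nonzeros. Then $\sqrt{\kappa/q}$ replaces $\sqrt\kappa$ in both exponents, as long as it exceeds a constant multiple of $\log\kappa$. In particular, for $k\ge\sqrt\kappa$, a deterministic method with polynomially many products needs $q=\Omega(\kappa/\log^2\kappa)$.

### 1.2 Related Works

**First-order BnB.** Hazimeh, Mazumder and Saab (2022) and Liu, Shafiee and Lodi (2025) compute node bounds with first-order methods. Liu, Lodi and Shafiee (2026) prove linear convergence at each node under regularity conditions. Lucas, Meng and Mazumder (2026) and Liu and Lodi (2026) develop GPU implementations of the tree search. Lower bounds for BnB, such as those of Dey, Dubey and Molinaro (2023), count nodes. We know of no earlier lower bound on the number of products in a complete proof for (1).

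**Oracle Complexity.** The matrix–vector model goes back at least to Nemirovski (1992). Ouyang (2026) and Martínez-Rubio et al. (2026) obtain faster rates for convex problems over the $\ell_1$ ball. Our hard instance is a branching version of the chain used in classical convex lower bounds. Its last step uses a trace argument like the one by which Cohen, Dahmen and DeVore (2009) rule out deterministic $\ell_2$ instance optimality in compressed sensing.

**Sparsity and Conditioning.** Greedy and thresholding methods compete with the best $k$-sparse model if the support may grow by roughly the condition number (Natarajan, 1995; Shalev-Shwartz, Srebro and Zhang, 2010; Axiotis and Sviridenko, 2021). Axiotis and Sviridenko show that several specific methods need this factor. Lin, Mirrokni and Woodruff (2026) address the barrier for polynomial-time algorithms, in terms of the restricted condition number. Our result is incomparable with running-time hardness, since it restricts access to $X$ and leaves computation free. It also quantifies the cost of factors below the barrier, down to $q=1$.

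**Sketching.** A random sketch with $O(k\log p/\varepsilon^2)$ rows preserves sparse least squares with high probability (see Mai et al., 2023). Methods that are allowed to err can therefore escape our lower bound. The bound measures the cost of a guarantee that is always valid, as a safe dual bound is.

## 2 Problem Formulation

Norms without subscripts are Euclidean or spectral. We assume $\kappa\ge1$, fix an integer $1\le q\le\kappa$, and set

$$
m=\min\{k,\ \sqrt{\kappa/q}\}.
$$

A *candidate* is a vector $\hat\beta$ with $\|\hat\beta\|_0\le qk$ and $\|\hat\beta\|_\infty\le M$. It is always compared with the $k$-sparse optimum $P_X^\star$, so $q=1$ is problem (1) itself.

A *transcript* of length $T$ is a list of $T$ pairs, each of the form $(v,Xv)$ or $(u,X^\top u)$. A matrix $X'\in\mathbb R^{n\times p}$ is *consistent* with it if $\|X'\|\le1$, if $X'$ reproduces every pair, and if $X'$ has the same column norms as $X$. The transcript is an *$\varepsilon$-certificate* for $\hat\beta$ if

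$$
P_{X'}(\hat\beta)\le P_{X'}^\star+\varepsilon\qquad\text{for every consistent }X'.
$$

This definition covers two kinds of methods.

First, take any deterministic method that sees $X$ only through products and column norms, and that returns an $\varepsilon$-optimal candidate on every instance. It behaves identically on all consistent matrices, so its transcript is an $\varepsilon$-certificate. The same holds for a randomized method that is correct for every random seed.

Second, take a finished perspective BnB tree. A node with a convex set $Z$ of indicator vectors has the regularizer

$$
G_Z(\beta)=\inf\Big\{\lambda_2\sum_j\beta_j^2/z_j\ :\ z\in Z,\ |\beta_j|\le Mz_j\Big\}.
$$

By weak duality, every $\zeta\in\mathbb R^n$ gives the safe lower bound

$$
2\zeta^\top y-\|\zeta\|^2-G_Z^*(2X^\top\zeta)\tag{2}
$$

at that node. The matrix enters (2) only through $X^\top\zeta$. Suppose each leaf has a dual vector whose bound is at least $P_X(\hat\beta)-\varepsilon$. Record $X\hat\beta$, and record $X^\top\zeta$ for a basis of the span of these dual vectors. The result is an $\varepsilon$-certificate, whatever branching rule or node solver produced the tree.

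## 3 Methodology

We first construct the hard instance and then give an algorithm that nearly matches it.

### 3.1 An instance with no short certificate

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. If $m\ge C\log(2qm)$, then there is an instance of (1) on which every $0.8$-certificate, for any candidate, has length at least*

$$
\max\Big\{(k\kappa)^{\,cm/\log(2qm)},\ \Big(\frac{\kappa}{qm^2}\Big)^{cm},\ \frac{p}{2k\kappa}\Big\}.
$$

The instance has $h$ layers of features. To fit $y$, a solution must place a large $\ell_1$ mass on the first layer. A sparse solution can pass this mass from layer to layer along many routes, but it cannot cheaply dispose of it, and the last layer blocks every route. A short transcript cannot confirm that all routes are blocked.

We use the parameters

$$
h=\lfloor m/120\rfloor,\qquad d=\lfloor 2\kappa/(qm^2)\rfloor,\qquad \Phi=\sqrt{20qk}.
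$$

Let $b$ be the largest power of two with $b\le k/h$, and let $r$ be the smallest power of two with $r\ge1600qh^2$. For large $C$ we have $h,b\ge2$, and the definitions give

$$
d\ge\max\Big\{2,\frac{\kappa}{qm^2}\Big\},\qquad hb\le k<2hb,\qquad r\le qm^2,\qquad 6400\,dqh^2\le\kappa.\tag{3}
$$

A *ladder with $N$ routes* consists of matrices $A_t\in\mathbb R^{p_{t-1}\times p_t}$ for $2\le t\le h$, together with $N$ sequences $(B_1,\dots,B_h)$ of $b$-element sets $B_t\subseteq[p_t]$. We require $p_1=b$, $p_t\le bN$, and the following properties.

- **(L1)** $\|A_t\|^2\le d$.
- **(L2)** The absolute values of any $s$ entries of a column of $A_t$ sum to at most $1+s/(rb)$.
- **(L3)** $\|A_t\mathbf 1_{B_t}-\mathbf 1_{B_{t-1}}\|^2\le b/r$ along every route.
- **(L4)** The final sets $B_h$ of different routes are disjoint.

**Lemma 3.2.** *There is a ladder with $N=d^{h-1}$ routes. If $r\le b$, there is also a ladder with $N=b^J$ routes, where $J=\lfloor (h-1)/(1+\log_2r)\rfloor$.*

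The first ladder is a family of trees. Its branching factor is limited by (L1), so for fixed $\kappa$ it gives a bound that does not grow with $k$. In the second ladder, the support of a solution spells out a codeword, and the codeword selects the next block of features. Centering the codewords makes them orthogonal. This allows $b$-fold branching with bounded spectral norm.

Given a ladder, write $x=(x_1,\dots,x_h)$ with $x_t\in\mathbb R^{p_t}$, and define

$$
Yx=\Big(\tfrac1\Phi\mathbf 1^\top x_1,\ \ x_1-A_2x_2,\ \dots,\ x_{h-1}-A_hx_h,\ \ x_h\Big),\qquad X=\frac{Y}{2\sqrt d},\qquad y=(1,0,\dots,0).\tag{4}
$$

No sparse vector fits this instance well.

**Lemma 3.3.** *For the instance (4), $\|X\|\le1$, and $P_X(\beta)\ge10/11$ whenever $\|\beta\|_0\le qk$.*

However, a short transcript always leaves room for a nearly perfect sparse fit.

**Lemma 3.4.** *Every transcript of the instance (4) with length $T\le N/\kappa$ has a consistent matrix $X'$ with $P_{X'}^\star\le3/40$.*

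Theorem 3.1 follows by choosing the appropriate ladder. Replacing $X$ and $X'$ by $\operatorname{diag}(X,1,0)$ and $\operatorname{diag}(X',1,0)$ shows that revealing the extreme eigenvalues of $X^\top X$ does not help either.

### 3.2 A certificate whose length is independent of the dimension

**Theorem 3.5.** *Let $\varepsilon\in(0,1)$. On every instance, Algorithm 2 returns a candidate with $P_X(\hat\beta)\le P_X^\star+\varepsilon$ after $(2k\kappa/\varepsilon)^{O(m/\varepsilon)}$ products.*

Set

$$
\theta=\frac{\varepsilon}{6k\kappa},\qquad D=\min\Big\{k+1,\ \Big\lceil\frac{18}{\varepsilon}\sqrt{\frac\kappa q}\Big\rceil\Big\},\qquad \delta=\frac{q\varepsilon^2}{128}.
$$

The basic step is a breadth-first search through the large entries of $Q=X^\top X$. Each column of $Q$ costs two products.

> **Algorithm 1: Explore$(g)$**
>
> 1. Set $S_0=\{j:|g_j|>\theta\}$.
> 2. For $t=1,\dots,D-1$, set $S_t=S_{t-1}\cup\{j:|Q_{ij}|>\theta\text{ for some }i\in S_{t-1}\}$.
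> 3. Return $S=S_{D-1}$ and the columns of $X$ indexed by $S$.

A sparse vector can be moved into $S$ by shrinking its entries gradually with their depth in the search.

**Lemma 3.6.** *Algorithm 1 uses at most $2|S|$ products, and $|S|\le\|g\|^2(1+\theta^{-2})^D$. For every $\beta$ with $\|\beta\|_0\le k$ and $\|\beta\|^2\le\kappa$, there is a vector $\gamma$ supported on $S$ such that $|\gamma_j|\le|\beta_j|$ for all $j$ and*

$$
|g^\top(\gamma-\beta)|\le\varepsilon/6,\qquad \|X\gamma\|^2\le\|X\beta\|^2+\varepsilon/6+\delta.
$$

The proof uses a discrete form of the IMS localization formula (Cycon et al., 1987). For small $q$, one search is enough. For large $q$, we use the search to supply the steps of a Frank–Wolfe method (Jaggi, 2013). Write $\mathcal E(\beta)=\|X\beta\|^2+\lambda_2\|\beta\|^2$.

> **Algorithm 2: Main algorithm**
>
> 1. If $q<64/\varepsilon$, call Explore$(X^\top y)$ and return a minimizer of (1) among vectors supported on $S$.
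> 2. Otherwise set $\beta^0=0$. For $i=0,\dots,q-1$:
>    - Compute $g=\nabla P_X(\beta^i)$ and call Explore$(g)$.
>    - Let $\gamma^i$ minimize $g^\top\gamma$ among vectors that are feasible for (1), are supported on $S$, and satisfy $\mathcal E(\gamma)\le2+\delta$.
>    - Set $\beta^{i+1}=\beta^i+\frac2{i+2}(\gamma^i-\beta^i)$.
> 3. Return $\beta^q$.

The minimizations involve only columns that have already been read. They need no further products, but they may take time exponential in $k$.

## 4 Consequences

### 4.1 How Long Is the Shortest Certificate?

Fix $\varepsilon\in(0,0.8]$. Let $\mathsf T$ be the worst case, over all dimensions and instances, of the length of the shortest $\varepsilon$-certificate for any candidate. Substitution in Theorems 3.1 and 3.5 gives the table below, for sufficiently large $k$ and $\kappa$. The constants in the upper bounds depend on $\varepsilon$.

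| Regime | Lower bound on $\mathsf T$ | Upper bound on $\mathsf T$ |
|---|---|---|
| $q=1$, $k\le\kappa^{1/3}$ | $\kappa^{\Omega(k)}$ | $\kappa^{O(k)}$ |
| $q=1$, $k\ge\sqrt\kappa$ | $k^{\Omega(\sqrt\kappa/\log\kappa)}$ | $k^{O(\sqrt\kappa)}$ |
| $q=o(\kappa/\log^2\kappa)$, $k\ge\sqrt\kappa$ | $k^{\Omega(\sqrt{\kappa/q}/\log\kappa)}$ | $k^{O(\sqrt{\kappa/q})}$ |

In the last row the lower exponent tends to infinity. For $q=\Omega(\kappa)$, Theorem 3.5 gives a polynomial number of products. The term $p/(2k\kappa)$ in Theorem 3.1 shows that allowing a polylogarithmic dependence on $p$ does not remove the obstruction.

By Section 2, the lower bounds also apply, up to an additive one, to the dimension spanned by the dual vectors of any perspective BnB tree.

### 4.2 Does the Lower Bound Depend on the Squared Loss?

It also holds for the other loss tested by Liu, Shafiee and Lodi (2025).

**Corollary 4.1.** *Assume the hypothesis of Theorem 3.1. Consider the problem with logistic loss $\sum_i\log(1+e^{-y_i(X\beta)_i})$, ridge coefficient $\lambda_2/8$, and the constraints of (1). There is an instance with $\|X\|\le1$ and labels $y_i=\pm1$ on which the first two lower bounds of Theorem 3.1 hold for every $0.1$-certificate.*

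## 5 Conclusion

For $k\ge\sqrt\kappa$ and a fixed tolerance, the worst-case number of products needed to certify (1) is a power of $k$ with exponent between $\Omega(\sqrt\kappa/\log\kappa)$ and $O(\sqrt\kappa)$. Faster node solvers and sharing of work between nodes cannot avoid this cost. To avoid it, a solver must accept a probability of error, inspect $X$ in other ways, or use further structure in the data.

We have not closed the logarithmic gap in the exponent, and we prove the upper bound only for least squares. The constants in the construction are large, so the results describe scaling and do not predict running times on current benchmarks.

## Appendix A: Proofs

### A.1 Proof of Lemma 3.2

A *$d$-way split* gives each coordinate $d$ children in the next layer. Its matrix is $I\otimes\mathbf 1_d^\top$, which has squared norm $d$ and a single entry $1$ in each column. If $B_t$ contains one child of each element of $B_{t-1}$, then $A_t\mathbf 1_{B_t}=\mathbf 1_{B_{t-1}}$. So splits satisfy (L1)–(L3).

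**The tree ladder.** Use $h-1$ such splits. A route chooses one child index in $[d]$ at each layer and applies it to all $b$ of its coordinates. This gives $d^{h-1}$ routes with disjoint final sets, and $p_t=bd^{t-1}\le bN$.

**The coded ladder.** Let $\ell=\log_2r$. Since $r\le b$, there is a surjective $\mathbb F_2$-linear map $\pi:\mathbb F_b\to\mathbb F_2^\ell$. For $w\in\mathbb F_b$, define

$$
C_w=\{(j,\pi(wj)):j\in\mathbb F_b\}\subseteq\mathbb F_b\times\mathbb F_2^\ell,\qquad g_w=\mathbf 1_{C_w}-\tfrac1r\mathbf 1\in\mathbb R^{br}.
$$

The maps $j\mapsto\pi(wj)$ are a standard universal hash family in the sense of Carter and Wegman (1979). For $w\ne w'$, multiplication by $w-w'$ permutes $\mathbb F_b$. Hence $|C_w\cap C_{w'}|=|\ker\pi|=b/r$. Since

$$
g_w^\top g_{w'}=|C_w\cap C_{w'}|-b/r
$$

for all $w,w'$, the vectors $g_w$ are orthogonal and satisfy $\|g_w\|^2\le b$.

A *stage* starts from a layer partitioned into blocks of $b$ coordinates, each block indexed by $\mathbb F_b$. It acts on each block separately, in two steps.

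1. Apply $\ell$ two-way splits. The descendants of the block are indexed by $\mathbb F_b\times\mathbb F_2^\ell$.
2. Create a new block of $b$ coordinates for each $w\in\mathbb F_b$. Every coordinate in block $w$ has the column $g_w/b$, placed on those descendants.

The splits satisfy (L1) because $d\ge2$. The matrix of step 2 is block diagonal, and each diagonal block $A$ satisfies

$$
AA^\top=\frac1b\sum_wg_wg_w^\top\preceq I.
$$

This proves (L1). The absolute values of any $s$ entries of $g_w/b$ sum to at most $(b+s/r)/b$, which proves (L2).

A route chooses one $w$ in each stage. Coordinate $j$ of its current block follows the bits of $\pi(wj)$ through the splits, so the route arrives at $C_w$. It then moves to the new block $w$. The only error occurs in this last move and equals $\|g_w-\mathbf 1_{C_w}\|^2=b/r$. This proves (L3).

Use $J$ stages, followed by identity matrices until there are $h$ layers. The $b^J$ routes end in different blocks, which proves (L4). Layer sizes never decrease, because $r\le b$, so $p_t\le p_h=bN$. ∎

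### A.2 Proof of Lemma 3.3

Decompose

$$
Yx=(0,x_1,\dots,x_h)+\big(\tfrac1\Phi\mathbf 1^\top x_1,-A_2x_2,\dots,-A_hx_h,0\big).\tag{5}
$$

The first map has norm $1$. The second has norm at most $\sqrt d$, by (L1) and $b\le\Phi^2$. Thus $\|Y\|\le2\sqrt d$ and $\|X\|\le1$.

Let $\|\beta\|_0\le qk$ and $x=\beta/(2\sqrt d)$. Write $s_t=\|x_t\|_0$ and $Yx-y=(\rho_0,\rho_1,\dots,\rho_h)$. By (3) and the choice of $r$,

$$
\eta:=\frac{qk}{rb}\le\frac{2qh}{r}\le\frac1{800h}.
$$

For $1\le t<h$ we have $x_t=\rho_t+A_{t+1}x_{t+1}$. Take the inner product with $\operatorname{sgn}(x_t)$, which has $s_t\le qk$ nonzero entries. By (L2),

$$
\|x_t\|_1\le\sqrt{s_t}\,\|\rho_t\|+(1+\eta)\|x_{t+1}\|_1.
$$

Also $\|x_h\|_1\le\sqrt{s_h}\,\|\rho_h\|$. Put $R^2=\sum_{t\ge1}\|\rho_t\|^2$. Iterating and applying Cauchy–Schwarz gives

$$
\|x_1\|_1\le(1+\eta)^h\sum_{t\ge1}\sqrt{s_t}\,\|\rho_t\|\le\sqrt{2qk}\,R.
$$

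The first row of (4) now yields

$$
1\le|\rho_0|+\frac{\|x_1\|_1}{\Phi}\le|\rho_0|+\frac{R}{\sqrt{10}}\le\sqrt{\frac{11}{10}}\,\sqrt{\rho_0^2+R^2}.
$$

Hence $P_X(\beta)\ge\rho_0^2+R^2\ge10/11$. ∎

### A.3 Proof of Lemma 3.4

**Step 1: choosing a route.** Every query vector, whether for $X$ or for $X^\top$, has a last block in $\mathbb R^{p_h}$. Call these blocks $v_1,\dots,v_T$. By (L4), we can partition $[p_h]=I_1\cup I_2$ so that the final set of every route is split in half. Let $V_i\subseteq\mathbb R^{p_h}$ be the span of the restrictions of $v_1,\dots,v_T$ to $I_i$, extended by zeros. Let $\Pi_i$ be the orthogonal projection onto $V_i$.

For a route, let $f_i$ be the unit vector proportional to $\mathbf 1_{B_h\cap I_i}$, and let $\alpha_i=\|\Pi_if_i\|^2$. For fixed $i$, the vectors $f_i$ of the $N$ routes are orthonormal. Their values $\alpha_i$ therefore sum to at most $\operatorname{tr}\Pi_i\le T$. So some route has

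$$
\alpha_1+\alpha_2\le 2T/N\le2/\kappa<1.
$$

Fix this route.

**Step 2: constructing $X'$.** Define

$$
\xi_i=\frac{f_i-\Pi_if_i}{\sqrt{1-\alpha_i}},\qquad W=\big(I-\xi_1\xi_2^\top-\xi_2\xi_1^\top\big)^{1/2}.
$$

The vectors $\xi_1,\xi_2$ have unit length and disjoint supports. The matrix in parentheses thus has eigenvalues in $\{0,1,2\}$ and unit diagonal. So $W$ is well defined, $\|W\|=\sqrt2$, and every column of $W$ has norm one. Each $v_j$ is orthogonal to both $\xi_1$ and $\xi_2$, so $Wv_j=W^\top v_j=v_j$.

Obtain $Y'$ from (4) by replacing the last block $x_h$ with $Wx_h$, and let $X'=Y'/(2\sqrt d)$. Then $X'$ reproduces the transcript and has the same column norms as $X$. The decomposition (5) gives $\|Y'\|\le\sqrt2+\sqrt d\le2\sqrt d$. Thus $X'$ is consistent.

**Step 3: a good solution for $X'$.** Let $x_t=(\Phi/b)\mathbf 1_{B_t}$ along the chosen route, and let $\beta=2\sqrt d\,x$. Each layer has squared norm

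$$
a:=\|x_t\|^2=\Phi^2/b\le40qh.
$$

The vector $\beta$ has $hb\le k$ nonzero entries, all equal. By (3),

$$
\|\beta\|^2=4dha\le160\,dqh^2\le\frac{\kappa}{40},\qquad \|\beta\|_\infty^2=\frac{\|\beta\|^2}{hb}\le\frac{\kappa}{20k}\le M^2.
$$

So $\beta$ is feasible for (1), and its ridge term is at most $1/40$.

The first entry of $Y'x-y$ is zero. By (L3), the next $h-1$ blocks have total squared norm at most $ha/r\le1/40$. For the last block, use $x_h=\sqrt{a/2}\,(f_1+f_2)$ and $\xi_i^\top f_i=\sqrt{1-\alpha_i}$ to get

$$
\|Wx_h\|^2=a\Big(1-\sqrt{(1-\alpha_1)(1-\alpha_2)}\Big)\le a(\alpha_1+\alpha_2)\le\frac{80qh}{\kappa}\le\frac1{40}.
$$

Adding the three contributions gives $P_{X'}(\beta)\le3/40$. ∎

### A.4 Proof of Theorem 3.1

Take a ladder with $N$ routes and the instance (4). Suppose that $\hat\beta$ has a $0.8$-certificate of length $T$ with $T+1\le N/\kappa$. Append the product $X\hat\beta$ and apply Lemma 3.4. Together with Lemma 3.3, this gives a consistent matrix $X'$ with

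$$
P_{X'}(\hat\beta)-P_{X'}^\star=P_X(\hat\beta)-P_{X'}^\star\ge\frac{10}{11}-\frac3{40}>0.83,\tag{6}
$$

a contradiction. Hence $T>N/\kappa-1$.

It remains to choose the ladder. Let $L=\log_2(2qm)$. By taking $C$ large, we may assume that $m/L$ exceeds any given absolute constant.

**Case 1: $k<(qm)^4$.** Use the tree ladder. By (3), $\kappa\le dqm^2\le d^{1+2L}$, so

$$
N/\kappa\ge d^{\,h-2-2L}\ge d^{\,m/200}.
$$

We have $d\ge\kappa/(qm^2)$ and $k\kappa\le d^{1+6L}\le d^{7L}$. Thus $N/\kappa$ is at least both $(\kappa/(qm^2))^{m/200}$ and $(k\kappa)^{m/(1400L)}$.

**Case 2: $k\ge(qm)^4$.** Here $m<k$, so $\kappa=qm^2\le\sqrt k$, and the second bound of the theorem equals one. Moreover,

$$
b\ge k/m\ge k^{3/4}\ge r,
$$

so the coded ladder exists. We have $b^2\ge k\kappa$ and $1+\log_2r\le2L$. Therefore $J\ge m/(300L)$, and

$$
N/\kappa\ge(k\kappa)^{J/2-1}\ge(k\kappa)^{m/(1400L)}.
$$

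In both cases $N/\kappa\ge4$, so $T\ge N/(2\kappa)\ge\sqrt{N/\kappa}$. This proves the first two bounds. The third follows from $p\le hbN\le kN$. ∎

### A.5 Proof of Lemma 3.6

We have $|S_0|\le\|g\|^2\theta^{-2}$. Each column of $Q$ has norm at most one, so at most $\theta^{-2}$ of its entries exceed $\theta$ in absolute value. This gives the bound on $|S|$. Each index in $S$ costs at most two products.

Partition $[p]$ into layers $\Lambda_0=S_0$, $\Lambda_t=S_t\setminus S_{t-1}$ for $0<t<D$, and $\Lambda_D=[p]\setminus S$. By construction, $|Q_{ij}|\le\theta$ whenever the layers of $i$ and $j$ differ by at least two. Let $\beta_{(t)}$ be the restriction of $\beta$ to $\Lambda_t$, extended by zeros.

For angles $0=\varphi_0\le\dots\le\varphi_D=\pi/2$, define

$$
\gamma=\sum_t\cos(\varphi_t)\,\beta_{(t)},\qquad \bar\gamma=\sum_t\sin(\varphi_t)\,\beta_{(t)}.
$$

Then $\gamma$ is supported on $S$ and $|\gamma_j|\le|\beta_j|$. Since $\gamma$ agrees with $\beta$ on $S_0$,

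$$
|g^\top(\gamma-\beta)|\le\theta\|\beta\|_1\le\theta\sqrt{k\kappa}\le\varepsilon/6.
$$

Expanding the squares gives

$$
\|X\gamma\|^2+\|X\bar\gamma\|^2=\|X\beta\|^2-\sum_{s,t}\big(1-\cos(\varphi_s-\varphi_t)\big)\,\beta_{(s)}^\top Q\beta_{(t)}.
$$

Terms with $s=t$ vanish. Terms with $|s-t|\ge2$ contribute at most $\theta\|\beta\|_1^2\le\varepsilon/6$ in absolute value. We choose the angles to control the terms with $|s-t|=1$.

If $D=k+1$, then $\beta_{(t^*)}=0$ for some $t^*\in\{1,\dots,D\}$. Set $\varphi_t=0$ for $t<t^*$ and $\varphi_t=\pi/2$ otherwise. All terms with $|s-t|=1$ then vanish.

If $D\le k$, then $D^2\ge324\kappa/(q\varepsilon^2)$. Set $\varphi_t=\pi t/(2D)$. The terms with $|s-t|=1$ contribute at most

$$
\frac{\pi^2}{8D^2}\cdot2\sum_t\|\beta_{(t)}\|\,\|\beta_{(t+1)}\|\le\frac{\pi^2\kappa}{4D^2}\le\delta.
$$

Dropping the nonnegative term $\|X\bar\gamma\|^2$ completes the proof. ∎

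### A.6 Proof of Theorem 3.5

Let $\beta^\star$ solve (1). The vector $t\beta^\star$ is feasible for $t\in[0,1]$, so the derivative of $P_X(t\beta^\star)$ at $t=1$ is nonpositive. This gives

$$
\mathcal E(\beta^\star)\le y^\top X\beta^\star\le\sqrt{\mathcal E(\beta^\star)},
$$

and hence $\mathcal E(\beta^\star)\le1$. Together with the constraints, this yields $\|\beta^\star\|^2\le\kappa$. Lemma 3.6 therefore applies to $\beta^\star$, and the vector $\gamma$ that it provides is feasible for (1).

**Case 1: $q<64/\varepsilon$.** Here $\delta\le\varepsilon/2$ and $g=X^\top y$. Since $P_X(\beta)=\|y\|^2-2g^\top\beta+\mathcal E(\beta)$, Lemma 3.6 gives

$$
P_X(\gamma)\le P_X^\star+\varepsilon/3+\varepsilon/6+\delta\le P_X^\star+\varepsilon.
$$

The returned vector is at least as good as $\gamma$.

**Case 2: $q\ge64/\varepsilon$.** Put $\Gamma=2+\delta$. In every iteration, Lemma 3.6 provides an admissible $\gamma$, because $\mathcal E(\gamma)\le1+\varepsilon/6+\delta\le\Gamma$. Hence

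$$
g^\top\gamma^i\le g^\top\beta^\star+\varepsilon/6.
$$

The function $\sqrt{\mathcal E}$ is a norm, so $\mathcal E(\beta^i)\le\Gamma$ and $\mathcal E(\gamma^i-\beta^i)\le4\Gamma$.

Let $\tau_i=2/(i+2)$ and $\Delta_i=P_X(\beta^i)-P_X^\star-\varepsilon/6$. By convexity, $g^\top(\gamma^i-\beta^i)\le-\Delta_i$. Expanding the quadratic gives

$$
\Delta_{i+1}=\Delta_i+\tau_i\,g^\top(\gamma^i-\beta^i)+\tau_i^2\,\mathcal E(\gamma^i-\beta^i)\le(1-\tau_i)\Delta_i+4\Gamma\tau_i^2.
$$

Since $\tau_0=1$, induction yields $\Delta_i\le16\Gamma/(i+2)$ for $i\ge1$. Thus

$$
P_X(\beta^q)-P_X^\star\le\frac\varepsilon6+\frac{32}q+\frac{\varepsilon^2}8\le\varepsilon.
$$

The vector $\beta^q$ is a convex combination of $q$ feasible vectors, so it is a candidate.

**Counting products.** In Case 1, $\|g\|\le1$. In Case 2, we use $\lambda_2\le1/\kappa\le1$ and $\Gamma\le3\kappa$ to get

$$
\|g\|\le2(\sqrt\Gamma+1)+2\sqrt{\lambda_2\Gamma}\le6\sqrt{3\kappa}.
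$$

By Lemma 3.6, the total number of products is at most

$$
q\big(2+216\,\kappa\,(1+\theta^{-2})^D\big).
$$

Since $q\le\kappa$ and $D\le19m/\varepsilon$, this is $(2k\kappa/\varepsilon)^{O(m/\varepsilon)}$. ∎

### A.7 Proof of Corollary 4.1

Start from the instance $(X,y)$ of Theorem 3.1. Let $R=16j^2$ for a large integer $j$, and let $E=I_n\otimes\mathbf 1_R/\sqrt R$. The map $E$ is an isometry that replaces each row by $R$ scaled copies. Use the design $EX$. Choose labels $\pm1$ that sum to $\sqrt R/2$ on the first group of $R$ rows and to zero on every other group.

We have $\log(1+e^{-s})=\log2-s/2+\log\cosh(s/2)$. The logistic loss at $Eu$ is therefore

$$
nR\log2-\frac{u_1}4+R\sum_{i=1}^n\log\cosh\frac{u_i}{2\sqrt R}
=nR\log2-\frac18+\frac18\|u-y\|^2+O\Big(\frac{\|u\|^4}{R}\Big).
$$

For every candidate $\beta$ and every $X'$ with $\|X'\|\le1$, we have $\|X'\beta\|^2\le qkM^2$. So, for large $R$, the logistic objective with design $EX'$ equals a fixed constant plus $P_{X'}(\beta)/8$, with error at most $0.001$, uniformly in $\beta$ and $X'$.

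A transcript for $EX$ is determined by a transcript for $X$ of the same length. If $X'$ is consistent with the latter, then $EX'$ is consistent with the former. The gap in (6) becomes at least $0.83/8-0.002>0.1$, and the rest of the proof of Theorem 3.1 is unchanged. ∎
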